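\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dom}{\operatorname{dom}}

\title[Proximal and Projection Estimators by Dilation]{Error Bounds for Stochastic Proximal and Projection Estimators by a Single Dilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we give a short proof of the theorem of Morales, P\'erez-Aros and Vilches that the barycentric estimator of the proximal point of a weakly convex function has error at most $\sqrt{n\delta/\mu}$. The proof consists of the definition of strong convexity, the substitution $y\mapsto ty$, and the inequality $e^v\ge 1+v$. It applies directly to nonsmooth, extended-valued functions. The same substitution gives the optimal constant found by Contador, P\'erez-Aros and Vilches. It also shortens the proofs of the $O(\delta)$ rates for smooth data. For convex sets with a local $C^{2,1}$ boundary, it leads to an explicit bound that holds for every $\delta>0$ and is quadratic in the dimension.
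\end{abstract}

\maketitle

\section{Introduction}

Many algorithms of nonsmooth optimization are built from Moreau's proximal mapping \cite{Moreau,BC}. For a proper, lower semicontinuous, $\rho$-weakly convex function $f\colon\R^n\to\R\cup\{+\infty\}$ and $0<\lambda<1/\rho$, this mapping sends $x$ to the minimizer $\prox_{\lambda f}(x)$ of
\begin{equation}\label{eq:g}
g(y):=f(y)+\frac{1}{2\lambda}\|x-y\|^2 .
\end{equation}
When $f$ is known only through its values, the minimization can be replaced by an average. For $\delta>0$, one sets
\begin{equation}\label{eq:m}
m_\delta(x):=\frac{\E_{y\sim\mathcal N(x,\delta\lambda I)}\big[y\,e^{-f(y)/\delta}\big]}{\E_{y\sim\mathcal N(x,\delta\lambda I)}\big[e^{-f(y)/\delta}\big]}
=\frac{\int y\,e^{-g(y)/\delta}\,dy}{\int e^{-g(y)/\delta}\,dy}.
\end{equation}
For the indicator function of a closed convex set $C$ and $\lambda=1$, this is the estimator
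\[
p_\delta(x):=\E_{y\sim\mathcal N(x,\delta I)}[\,y\mid y\in C\,]
\]
of the metric projection $\proj_C(x)$.

Convergence of these estimators as $\delta\to0^+$ was studied in \cite{OHF,TFHO}. The main theorem of Morales, P\'erez-Aros and Vilches \cite[Theorem~3.1]{MPV} makes it quantitative: if $\dom f$ has nonempty interior, then
\begin{equation}\label{eq:main}
\|m_\delta(x)-\prox_{\lambda f}(x)\|\le\sqrt{\frac{n\delta}{\mu}},\qquad \mu:=\frac1\lambda-\rho .
\end{equation}
Bounds of this form also appear in \cite{DL,DCF} for convex functions and in \cite{LV} for weakly convex ones. For smooth $g$, the underlying second-moment estimate is standard in the sampling literature \cite{DM}.

Two approaches have been used in the nonsmooth case. The first integrates by parts. In \cite{MPV}, where $g$ may take the value $+\infty$, this requires almost-everywhere differentiability, Sobolev traces, a Gauss--Green formula on truncations of $\dom f$, and the coarea formula. The second, due to Contador, P\'erez-Aros and Vilches \cite{CPV}, is the simplest we know of in full generality, and it gives the optimal constant. Those authors observe that $g-\frac\mu2\|\cdot-p\|^2$ is nondecreasing along rays from $p=\prox_{\lambda f}(x)$. They then compute the law of the distance to $p$ in polar coordinates, show that its likelihood ratio with respect to a reference law is monotone, deduce stochastic domination by a double integration, and integrate the tails.

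We show that the law of the distance is not needed. It is enough to know that replacing $g(y)$ by $g(ty)$ multiplies the denominator of \eqref{eq:m} by $t^{-n}$.

\subsection*{Our contributions: one change of variables for all the rates}\leavevmode

\noindent\textbf{(i) The $\sqrt\delta$ rate.}
We prove \eqref{eq:main}, under the hypotheses of \cite{MPV}, by integrating one pointwise inequality (Theorem~\ref{thm:main}). The proof uses no derivative of $g$, no surface measure, no regularization and no comparison of distributions, and no limit is taken under an integral sign.

\noindent\textbf{(ii) The optimal constant.}
The proof of (i) uses a dilation of ratio less than one. Ratios greater than one give, in a few more lines, the constant $\sqrt2\,\Gamma(\frac{n+1}2)/\Gamma(\frac n2)$ of \cite{CPV} in place of $\sqrt n$ (Theorem~\ref{thm:sharp}). We do not reprove the abstract comparison theorem of \cite{CPV}, which covers other radial profiles.

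\noindent\textbf{(iii) The $O(\delta)$ rates.}
The other two theorems of \cite{MPV} also follow from (i). For smooth functions, the Brascamp--Lieb inequality drops out and the constant is halved (Theorem~\ref{thm:smooth}). For smooth sets, a reflection replaces the ten claims of \cite[Appendix~B]{MPV} and gives an explicit bound for all $\delta>0$ (Theorem~\ref{thm:set}).

\smallskip
Both ingredients of (i) have precedents. The pointwise inequality \eqref{eq:key} is the monotonicity along rays of \cite[Proposition~3.3]{CPV}. Comparing an integral with its dilates is a familiar device in convex geometry. Bobkov and Madiman \cite{BM} use it to bound the entropy of a log-concave density. Kolesnikov and Livshyts \cite[Lemma~5.3]{KL}, in a lemma they credit to Tkocz, combine it with the divergence theorem to bound the Gaussian second moment of a star-shaped body. Our contribution is to put the two ingredients together in a form that needs nothing else.

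Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:nonsmooth} proves (i) and (ii). Section~\ref{sec:smooth} treats smooth data, with the proof for sets placed in Appendix~\ref{app}.

\section{Mathematical Preliminaries}\label{sec:prelim}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and we agree that $e^{-\infty}=0$ and $1/0=+\infty$. Integrals without a stated domain are over $\R^n$. The function $\iota_C$ equals $0$ on $C$ and $+\infty$ elsewhere. A function $f\colon\R^n\to\R\cup\{+\infty\}$ is \emph{proper} when $\dom f:=\{f<+\infty\}$ is nonempty.

For $\rho\ge0$ and $\mu>0$, \emph{$\rho$-weak convexity} of $f$ means convexity of $f+\frac\rho2\|\cdot\|^2$, and \emph{$\mu$-strong convexity} of $g$ means convexity of $g-\frac\mu2\|\cdot\|^2$. After expanding the squares, the latter reads
\begin{equation}\label{eq:sc}
g\big(ty+(1-t)y'\big)\le t\,g(y)+(1-t)\,g(y')-\frac\mu2\,t(1-t)\|y-y'\|^2
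\end{equation}
for all $y,y'\in\R^n$ and $0<t<1$.

If $f$ is proper, lower semicontinuous and $\rho$-weakly convex, and $0<\lambda<1/\rho$, then the function $g$ in \eqref{eq:g} is $\mu$-strongly convex with $\mu=\frac1\lambda-\rho$. It has a unique minimizer \cite{BC}, which is $\prox_{\lambda f}(x)$ by definition.

From now on, $Y$ denotes a random vector with density proportional to $e^{-g/\delta}$, so that $m_\delta(x)=\E[Y]$. The proof of Theorem~\ref{thm:main} checks that this is well defined.

\section{The Rate for Nonsmooth Functions}\label{sec:nonsmooth}

The next statement is \cite[Theorem~3.1]{MPV}, together with the mean-square bound of \cite[Remark~3.2]{MPV}.

\begin{theorem}\label{thm:main}
Suppose that $f\colon\R^n\to\R\cup\{+\infty\}$ is lower semicontinuous and $\rho$-weakly convex, with $\rho\ge0$, and that $\dom f$ has nonempty interior. Let $0<\lambda<1/\rho$ and $\mu:=\frac1\lambda-\rho$. For all $x\in\R^n$ and $\delta>0$,
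\[
\|m_\delta(x)-\prox_{\lambda f}(x)\|^2\le\E\|Y-\prox_{\lambda f}(x)\|^2\le\frac{n\delta}{\mu}.
\]
\end{theorem}

\begin{proof}
Translate the origin and add a constant to $f$ so that $\prox_{\lambda f}(x)=0$ and $\min g=g(0)=0$. For $0<t<1$, inequality \eqref{eq:sc} gives
\begin{equation}\label{eq:sc0}
0\le g(ty)\le t\,g(y)-\frac\mu2\,t(1-t)\|y\|^2 .
\end{equation}
Dividing by $t$ and letting $t\to0$, we get $g(y)\ge\frac\mu2\|y\|^2$. Thus $e^{-g/\delta}$ has Gaussian decay. It is also positive on an open set, so $Y$ is well defined and has moments of all orders. Adding $(1-t)\big(g(y)-\frac\mu2\|y\|^2\big)\ge0$ to the right side of \eqref{eq:sc0} yields
\begin{equation}\label{eq:key}
g(ty)\le g(y)-\frac\mu2(1-t^2)\|y\|^2\qquad\text{for all }y\in\R^n .
\end{equation}
By the substitution $y\mapsto ty$, then \eqref{eq:key}, and then $e^v\ge1+v$,
\begin{equation}\label{eq:dil}
t^{-n}=\frac{\int e^{-g(ty)/\delta}\,dy}{\int e^{-g(y)/\delta}\,dy}
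\ge\E\Big[e^{\frac{\mu(1-t^2)}{2\delta}\|Y\|^2}\Big]
\ge1+\frac{\mu(1-t^2)}{2\delta}\,\E\|Y\|^2 .
\end{equation}
Therefore
\[
\|\E[Y]\|^2\le\E\|Y\|^2\le\frac{2\delta}{\mu}\,\lim_{t\to1^-}\frac{t^{-n}-1}{1-t^2}=\frac{n\delta}{\mu}.\qedhere
\]
\end{proof}

This completes the proof of the main theorem. In the remarks and proofs below we keep the normalization $\prox_{\lambda f}(x)=0$, $g(0)=0$.

\begin{remark}\label{rem:moments}
The same computation gives two more bounds, used only in Appendix~\ref{app}:
\begin{equation}\label{eq:extra}
\E[g(Y)]\le n\delta,\qquad \E\|Y\|^4\le 3(n+2)^2\,\frac{\delta^2}{\mu^2}.
\end{equation}
The first is classical (see \cite{BM}). Using $g(ty)\le t\,g(y)$ instead of \eqref{eq:key} in \eqref{eq:dil}, we get $t^{-n}\ge1+(1-t)\E[g(Y)]/\delta$, and we let $t\to1^-$. For the second, put $V:=\mu\|Y\|^2/((n+2)\delta)$ and take $t^2=n/(n+2)$ in \eqref{eq:dil}. Since $v^2\le e^v$ for $v\ge0$, this gives $\E[V^2]\le\E[e^V]\le(1+2/n)^{n/2}\le3$.
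\end{remark}

Dilating in the other direction recovers the bound of \cite[Theorem~5.1]{CPV}.

\begin{theorem}\label{thm:sharp}
Under the hypotheses of Theorem~\ref{thm:main}, and with $G\sim\mathcal N(0,I_n)$,
\[
\|m_\delta(x)-\prox_{\lambda f}(x)\|\le\kappa_n\sqrt{\frac\delta\mu},
\qquad
\kappa_n:=\E\|G\|=\frac{\sqrt2\,\Gamma(\frac{n+1}2)}{\Gamma(\frac n2)}\le\sqrt n .
\]
\end{theorem}

\begin{proof}
Let $W:=\sqrt{\mu/\delta}\,Y$, $s>0$ and $\tau:=\sqrt{1+s}$. At the point $\tau y$ and with $t=1/\tau$, inequality \eqref{eq:key} says that $g(\tau y)\ge g(y)+\frac\mu2 s\|y\|^2$. Hence
\begin{equation}\label{eq:laplace}
\E\big[e^{-s\|W\|^2/2}\big]\ge\frac{\int e^{-g(\tau y)/\delta}\,dy}{\int e^{-g(y)/\delta}\,dy}=(1+s)^{-n/2}=\E\big[e^{-s\|G\|^2/2}\big].
\end{equation}
For $a\ge0$ we have the classical formula
\[
a=\frac1{\sqrt{2\pi}}\int_0^\infty\big(1-e^{-sa^2/2}\big)\,s^{-3/2}\,ds .
\]
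By Tonelli's theorem and \eqref{eq:laplace}, it follows that $\|\E[W]\|\le\E\|W\|\le\E\|G\|$.
\end{proof}

The cones of \cite[Example~3.2]{MPV} show why the dilation loses nothing.

\begin{example}
Take $x=0$, $\rho=0$ and $f=\iota_K$, where $K:=\{y:\langle y,e_1\rangle\ge\|y\|\cos\alpha\}$ and $0<\alpha<\pi/2$. Since $K$ is invariant under dilations, \eqref{eq:key} and \eqref{eq:laplace} are equalities. Thus $\E\|Y\|=\kappa_n\sqrt{\delta/\mu}$, and
\[
\|m_\delta(0)-\prox_{\lambda f}(0)\|\ge\E\langle Y,e_1\rangle\ge(\cos\alpha)\,\kappa_n\sqrt{\delta/\mu}.
\]
Letting $\alpha\to0$ shows, as in \cite{CPV}, that $\kappa_n$ is optimal in every dimension.
\end{example}

\subsection{Projections onto Convex Sets}
The choice $f=\iota_C$, $\rho=0$, $\lambda=1$ gives the following.

\begin{corollary}\label{cor:set}
If $C\subset\R^n$ is closed and convex with nonempty interior, then for all $x\in\R^n$ and $\delta>0$,
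\[
\|p_\delta(x)-\proj_C(x)\|\le\kappa_n\sqrt\delta\le\sqrt{n\delta}.
\]
\end{corollary}

\section{Rates for Smooth Data}\label{sec:smooth}

We begin with \cite[Theorem~4.1]{MPV}, with half the constant. The linearization of $\nabla g$ is taken from that paper. The only change is that we apply the mean-square bound directly.

\begin{theorem}\label{thm:smooth}
In the setting of Theorem~\ref{thm:main}, suppose also that $f\in C^2(\R^n)$ and that $\nabla^2f$ is $L$-Lipschitz. Then
\[
\|m_\delta(x)-\prox_{\lambda f}(x)\|\le\frac{nL}{2\mu^2}\,\delta .
\]
\end{theorem}

\begin{proof}
Let $H:=\nabla^2g(0)\succeq\mu I$. Since $\nabla g(0)=0$, Taylor's formula gives $\|\nabla g(y)-Hy\|\le\frac L2\|y\|^2$. So the $C^1$ function $e^{-g/\delta}$, which vanishes at infinity, has an integrable gradient. Integrating along lines parallel to the axes shows that $\E[\nabla g(Y)]=0$. By Theorem~\ref{thm:main},
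\[
\mu\|\E[Y]\|\le\|H\,\E[Y]\|=\big\|\E[HY-\nabla g(Y)]\big\|\le\frac L2\,\E\|Y\|^2\le\frac{nL\delta}{2\mu}.\qedhere
\]
\end{proof}

\subsection{Projections onto Smooth Sets}
We use the boundary condition of \cite[Definition~4.2]{MPV}.

\begin{definition}\label{def:chart}
A closed convex set $C$ has a \emph{local $C^{2,1}$ chart} with constants $(R,L,M)$ at $p\in\partial C$ if there are orthonormal coordinates $(z,u)\in\R^{n-1}\times\R$ centered at $p$ such that, for $\|z\|<R$ and $|u|<R$,
\[
(z,u)\in C\iff u\le h(z).
\]
Here $h$ is a concave $C^2$ function on $\{\|z\|<R\}$ with $h(0)=0$, $\nabla h(0)=0$ and $\|\nabla^2h\|\le L$, whose Hessian is $M$-Lipschitz.
\end{definition}

\begin{theorem}\label{thm:set}
Let $C\subset\R^n$ be closed and convex with nonempty interior, and let $x$ be at distance $d>0$ from $C$. Suppose that $C$ has a local $C^{2,1}$ chart with constants $(R,L,M)$ at $\proj_C(x)$, and put $r:=\min\{R,1/L\}$. For every $\delta>0$,
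\[
\|p_\delta(x)-\proj_C(x)\|\le\Big(\frac nd+\frac nr+M(d+3r)(n+2)^2\Big)\,\delta .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{remark}
This contains \cite[Theorem~4.3]{MPV}, which states the order $O(\delta)$ for small $\delta$. The tangential constant obtained in the proof there carries a factor $(1+dL)^{(n-1)/2}$, whereas the constant above is quadratic in $n$.
\end{remark}

\appendix

\section{Proof of Theorem~\ref{thm:set}}\label{app}

As in \cite{MPV}, we treat the normal and tangential components separately and use that $h$ is even up to a cubic error. The moment bounds of Section~\ref{sec:nonsmooth} replace the tail estimates and asymptotic expansions of that paper.

\medskip
\noindent\textbf{Step 1: Setup.}
If $\delta\ge r^2$, then $\sqrt{n\delta}\le n\delta/r$ and Corollary~\ref{cor:set} suffices. Assume therefore that $\delta<r^2$.

We work in the coordinates of the chart. Since $\nabla h(0)=0$, the only outward unit normal to $C$ at $\proj_C(x)=0$ is $e_n$. Thus $x=de_n$ and $C\subset\{u\le0\}$. Section~\ref{sec:nonsmooth} applies with $\mu=1$ and
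\[
g(y)=\iota_C(y)+\tfrac12\|y\|^2+d|u|,\qquad y=(z,u).
\]
Write $Y=(Z,U)$, so that $\|p_\delta(x)\|\le|\E[U]|+\|\E[Z]\|$. For $\|z\|<r$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
|h(z)|\le\frac L2\|z\|^2\le\frac r2,\qquad |h(z)-h(-z)|\le\frac M3\|z\|^3 .
\end{equation}

\medskip
\noindent\textbf{Step 2: The normal component.}
Since $d|u|\le g(y)$, the first bound in \eqref{eq:extra} gives $|\E[U]|\le n\delta/d$. If $n=1$, the proof ends here.

\medskip
\noindent\textbf{Step 3: The density along vertical lines.}
Fix $z$ with $\|z\|<r$. The set $\{u:(z,u)\in C\}$ is an interval with right endpoint $h(z)\in[-r/2,0]$, and it contains $(-r,h(z)]$. On this interval, the conditional density $k$ of $U$ given $Z=z$ is proportional to $e^{-(d-u)^2/(2\delta)}$. So $k$ is largest at $h(z)$, and $(\log k)'\le a:=(d+r)/\delta$ on $(-r,h(z))$. Using $1-e^{-v}\ge v/(1+v)$ for $v\ge0$, we obtain
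\[
1\ge\int_0^{r/2}k(h(z)-s)\,ds\ge k(h(z))\,\frac{1-e^{-ar/2}}{a}\ge\frac{k(h(z))}{a+2/r}.
\]
Because $\delta<r^2$, it follows that
\begin{equation}\label{eq:density}
\sup k\le\frac{d+3r}{\delta}.
\end{equation}

\medskip
\noindent\textbf{Step 4: The tangential component.}
Let
\[
S:=\{(z,u)\in C:\ \|(z,u)\|<r,\ (-z,u)\in C\}.
\]
The reflection $(z,u)\mapsto(-z,u)$ preserves both $S$ and the restriction of $g$ to $S$. Hence $\E[Z\,\mathbf 1_{\{Y\in S\}}]=0$.

Almost surely $Y\in C$. If $Y\in C\setminus S$, then either $\|Y\|\ge r$, or the event
\[
A:=\{\|Z\|<r,\ h(-Z)<U\le h(Z)\}
\]
occurs. By \eqref{eq:taylor} and \eqref{eq:density}, we have $\mathbb P(A\mid Z)\le\frac{M(d+3r)}{3\delta}\|Z\|^3$. Theorem~\ref{thm:main} and the second bound in \eqref{eq:extra} now give
\begin{align*}
\|\E[Z]\|
&\le\E\big[\|Y\|\,\mathbf 1_{\{\|Y\|\ge r\}}\big]+\E\big[\|Z\|\,\mathbf 1_A\big]\\
&\le\frac{\E\|Y\|^2}{r}+\frac{M(d+3r)}{3\delta}\,\E\|Y\|^4
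\le\Big(\frac nr+M(d+3r)(n+2)^2\Big)\,\delta .
\end{align*}
Adding the bound of Step~2 proves the theorem. \qed

\end{document}
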